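\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}[proposition]{Remark}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bom}{\boldsymbol{\omega}}

\title{\LARGE \bf Circling Equilibria of Beacon-referenced Mutual Pursuit\\
in Three Dimensions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For station-keeping near a fixed beacon, Galloway and Dey proposed a
three-dimensional steering law that blends constant bearing pursuit of a
partner with attention to the beacon. They considered two unit-speed agents
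with a single positive gain, common bearing offsets, and a blending weight
strictly between $0$ and $1$, and found conditions for the existence of
\emph{circling equilibria} from a system of eight scalar differential
equations. This paper proves their results, under the same assumptions,
without forming that system. Adding the two agents' accelerations reduces the
problem to two scalar balance equations, from which all the equilibria can be
read off. Since the reduction is an equivalence, it also shows that their list
of equilibria is complete, a point their paper left open for nonzero beacon
offset.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A group of vehicles can be held in formation by letting each one pursue
another. Under the constant bearing (CB) strategy, a pursuer tries to keep a
prescribed angle between its heading and the line joining it to its target.
When agents apply this rule around a cycle, circling motions can arise, both in
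the plane \cite{GJK13} and in space \cite{GJK10}. Giving the agents a beacon as
a second reference ties such a motion to a chosen location; the planar theory
is developed in \cite{GDplanar}.

Galloway and Dey \cite{GD} carried this idea to three dimensions for two agents
that pursue each other. Assuming a single gain and common offsets $a$ (toward
the partner) and $a_0$ (toward the beacon), they proved two main results. Their
Proposition~4.1 determines all circling equilibria when $a_0=0$. Their
Proposition~4.2 gives sufficient conditions for two kinds of equilibria when
$a_0\neq0$, and their Remark~4.3 leaves open whether others exist. The proofs
start from closed-loop equations for eight scalar shape variables, restrict
these to nullclines, solve separately for $a_0=0$ and $a_0\neq0$, and test the
solutions against geometric constraints. The closest later work \cite{GD20}
takes the same scalar approach to a modified law that uses bearings only.

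Here we prove both propositions by one argument that stays with the vector
equations. Two components of the sum of the accelerations have incompatible
signs unless both agents move perpendicular to the line joining them. It
follows that the agents are equidistant from the beacon, and only two scalar
equations remain. The eight differential equations and the constraints on their
variables are never needed. Under the assumptions of \cite{GD}, the same
argument excludes any further equilibria.

The model, the vector form of the law, and the equilibrium values are from
\cite{GD}. So are the ideas of comparing the two agents' equations to obtain
equal distances, and of noting that the velocities are parallel or antiparallel
in a noncollinear formation. Describing relative motion by inner products of
positions and velocities goes back to Lagrange (see \cite{Chenciner}), and the
motion of the midpoint was used by Mischiati and Krishnaprasad \cite{MK} in
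studying another mutual pursuit law. No result of these papers is assumed.

Section~\ref{sec:model} recalls the model and the steering law.
Section~\ref{sec:shape} expresses equilibrium through inner products.
Section~\ref{sec:exist} derives the two balance equations and deduces the
propositions, and Section~\ref{sec:end} concludes.

\section{Modeling Mutual Interactions}
\label{sec:model}

\subsection{Agents as Self-Steering Particles}

Place the beacon at the origin. Throughout, $i\in\{1,2\}$ and $j$ is the other
index. As in \cite{JK,GD}, agent $i$ has a position $\br_i\in\mathbb{R}^3$ and
a right-handed orthonormal frame $[\bx_i,\by_i,\bz_i]$, steered by controls
$u_i,v_i$:
\begin{equation}
\begin{aligned}
\dot{\br}_i&=\bx_i, & \dot{\bx}_i&=u_i\by_i+v_i\bz_i,\\
\dot{\by}_i&=-u_i\bx_i,\quad & \dot{\bz}_i&=-v_i\bx_i .
\end{aligned}
\end{equation}
The distances $\rho=|\br_1-\br_2|$ and $\rho_{ib}=|\br_i|$ are required to be
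positive, so that the law below is defined. Put
\begin{equation}
\begin{gathered}
\be_i=(\br_i-\br_j)/\rho,\qquad \bb_i=\br_i/\rho_{ib},\\
\bar x_i=\bx_i\cdot\be_i,\quad \bar x_{ib}=\bx_i\cdot\bb_i,\quad
\tilde x=\bx_1\cdot\bx_2 .
\end{gathered}
\end{equation}
The eight \emph{shape variables} are the three distances, the four bearings
$\bar x_i,\bar x_{ib}$, and $\tilde x$.

\subsection{Beacon-referenced Constant Bearing Pursuit}

Fix a weight $\lambda\in(0,1)$, gains $\mu_i,\mu_i^b>0$, and offsets
$a_i,a_{ib}\in[-1,1]$. With $\bw_i=(\bx_i-\bx_j)\times\be_i/\rho$, the law of
\cite{GD} is
\begin{equation}
\label{eq:law}
\begin{aligned}
u_i&=(1-\lambda)\bigl[\mu_i(a_i-\bar x_i)\,\by_i\cdot\be_i
      -\bz_i\cdot\bw_i\bigr]\\
   &\qquad+\lambda\mu_i^b(a_{ib}-\bar x_{ib})\,\by_i\cdot\bb_i,\\
v_i&=(1-\lambda)\bigl[\mu_i(a_i-\bar x_i)\,\bz_i\cdot\be_i
      +\by_i\cdot\bw_i\bigr]\\
   &\qquad+\lambda\mu_i^b(a_{ib}-\bar x_{ib})\,\bz_i\cdot\bb_i .
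\end{aligned}
\end{equation}

\section{Closed Loop Shape Dynamics}
\label{sec:shape}

\subsection{The Closed Loop in Vector Form}

We keep the three assumptions of \cite{GD}:
\begin{itemize}
\item[(A1)] $\mu_1=\mu_2=\mu_1^b=\mu_2^b=\mu$;
\item[(A2)] $a_{1b}=a_{2b}=a_0$;
\item[(A3)] $a_1=a_2=a$.
\end{itemize}
Abbreviate
\[
\gamma=(1-\lambda)\mu>0,\qquad A=\gamma a,\qquad B=\lambda\mu a_0 .
\]
In $u_i\by_i+v_i\bz_i$, the bearing terms of \eqref{eq:law} give multiples of
the projections of $\be_i$ and $\bb_i$ onto $\bx_i^{\perp}$, and the other
terms give $(1-\lambda)\,\bx_i\times\bw_i$. Expanding this triple product, we
get
\begin{equation}
\label{eq:loop}
\begin{aligned}
\dot{\bx}_i&=(A-\gamma\bar x_i)(\be_i-\bar x_i\bx_i)\\
&\quad+(B-\lambda\mu\bar x_{ib})(\bb_i-\bar x_{ib}\bx_i)\\
&\quad+\frac{1-\lambda}{\rho}
 \bigl[\bar x_i(\bx_i-\bx_j)-(1-\tilde x)\be_i\bigr].
\end{aligned}
\end{equation}
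Together with $\dot{\br}_i=\bx_i$, this governs the \emph{state}
$(\br_1,\br_2,\bx_1,\bx_2)$.

\subsection{Equilibrium Conditions on the Shape Variables}

Following \cite{GD}, a \emph{circling equilibrium} is a state at which all
eight shape variables have zero derivative. With $\bs=\bx_1+\bx_2$, this means
exactly that
\begin{subequations}
\begin{gather}
\bar x_{1b}=\bar x_{2b}=0,\qquad \bar x_2=-\bar x_1,
\label{eq:E1}\\
\br_i\cdot\dot{\bx}_i=-1,\qquad \br_j\cdot\dot{\bx}_i=-\tilde x
\qquad(i=1,2),
\label{eq:E2}\\
\bs\cdot\dot{\bs}=0.
\label{eq:E3}
\end{gather}
\end{subequations}
Indeed, $\dot\rho_{ib}=\bar x_{ib}$ and $\dot\rho=\bar x_1+\bar x_2$, which
gives \eqref{eq:E1}. Once the distances are stationary, the bearings are
stationary precisely when the products $\br_i\cdot\bx_i$ and $\br_j\cdot\bx_i$
are, which is \eqref{eq:E2}. Finally, $|\bs|^2=2+2\tilde x$ gives
\eqref{eq:E3}.

\section{Existence of Circling Equilibria}
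\label{sec:exist}

We claim that a state is a circling equilibrium if and only if
\begin{equation}
\label{eq:symmetric}
\bar x_1=\bar x_2=\bar x_{1b}=\bar x_{2b}=0,\qquad \rho_{1b}=\rho_{2b},
\end{equation}
and, writing $R=\rho_{1b}$ and $\sigma=\rho/(2R)\in(0,1]$,
\begin{subequations}
\label{eq:balance}
\begin{align}
2BR(1-\sigma^2)&=-(1+\tilde x),\label{eq:balance-sum}\\
(A+B\sigma)\rho&=-\lambda(1-\tilde x).\label{eq:balance-diff}
\end{align}
\end{subequations}
Geometrically, \eqref{eq:symmetric} says that the two position vectors have
equal length and are perpendicular to both velocities.

\emph{Step 1: At an equilibrium the bearings vanish.}
Put $\be=\be_1=-\be_2$ and $c=\bar x_1$. By \eqref{eq:E1},
\begin{equation}
\label{eq:products}
\bx_i\cdot\be=c,\quad \bx_i\cdot\br_i=0,\quad
\bx_2\cdot\br_1=-\bx_1\cdot\br_2=\rho c .
\end{equation}
Adding the two equations \eqref{eq:loop} gives
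\[
\dot{\bs}=B(\bb_1+\bb_2)-\gamma c\,(2\be-c\,\bs)+\kappa(\bx_1-\bx_2)
\]
for some scalar $\kappa$. Both $\be$ and $\bs$ are perpendicular to
$\bx_1-\bx_2$. Both are also perpendicular to $\dot{\bs}$, by \eqref{eq:E3} and
because \eqref{eq:E2} gives $\br_1\cdot\dot{\bs}=\br_2\cdot\dot{\bs}$. Taking
these two components, with $\delta=\rho_{1b}-\rho_{2b}$, we obtain
\begin{subequations}
\begin{align}
2\gamma c(1-c^2)&=B\,\be\cdot(\bb_1+\bb_2)
 =B\delta\,\frac{1+\bb_1\cdot\bb_2}{\rho},
\label{eq:e-component}\\
2\gamma c^2(1-\tilde x)&=B\,\bs\cdot(\bb_1+\bb_2)
 =-B\delta c\,\frac{\rho}{\rho_{1b}\rho_{2b}} .
\label{eq:s-component}
\end{align}
\end{subequations}
Suppose $c\neq0$. By \eqref{eq:products}, $\bx_1\cdot\br_2\neq0$ while
$\bx_1\cdot\br_1=\bx_2\cdot\br_2=0$, so $\bb_1\neq-\bb_2$ and
$\bx_1\neq\bx_2$. Then \eqref{eq:e-component} multiplied by $c$ gives
$B\delta c\geq0$, whereas \eqref{eq:s-component} gives $B\delta c<0$. Hence
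$c=0$.

\emph{Step 2: At an equilibrium $\rho_{1b}=\rho_{2b}$.}
When the four bearings vanish, \eqref{eq:loop} becomes
\begin{equation}
\label{eq:reduced}
\dot{\bx}_i=k\be_i+B\bb_i,\qquad k=A-\frac{(1-\lambda)(1-\tilde x)}{\rho},
\end{equation}
so \eqref{eq:E2} gives
\[
\rho_{ib}\,(k\,\be_i\cdot\bb_i+B)=-1\qquad(i=1,2).
\]
If $B\neq0$, then $\be_1\cdot\bb_1=\be_2\cdot\bb_2$ by \eqref{eq:e-component},
and so $\rho_{1b}=\rho_{2b}$. If $B=0$, the display gives
$\be_1\cdot\br_1=\be_2\cdot\br_2$, that is,
$(\br_1-\br_2)\cdot(\br_1+\br_2)=0$, with the same conclusion.

\emph{Step 3: The balance equations.}
Take any state satisfying \eqref{eq:symmetric}. Then \eqref{eq:E1} holds. So
does \eqref{eq:E3}, because by \eqref{eq:reduced} the accelerations lie in the
span of $\br_1,\br_2$, which is perpendicular to $\bs$. The remaining condition
\eqref{eq:E2} is equivalent to
\[
(\br_i\pm\br_j)\cdot(k\be_i+B\bb_i)=-(1\pm\tilde x).
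\]
Since $|\br_1|=|\br_2|=R$, we have
\[
\begin{aligned}
(\br_i+\br_j)\cdot\be_i&=0,\quad &(\br_i+\br_j)\cdot\bb_i&=2R(1-\sigma^2),\\
(\br_i-\br_j)\cdot\be_i&=\rho, &(\br_i-\br_j)\cdot\bb_i&=\rho\sigma .
\end{aligned}
\]
For either agent, the plus sign therefore gives \eqref{eq:balance-sum} and the
minus sign gives \eqref{eq:balance-diff}. This proves the claim.

Every choice of $R>0$, $\sigma\in(0,1]$ and $\tilde x\in\{-1,1\}$ is realized
by a state satisfying \eqref{eq:symmetric}, namely
\[
\br_{1,2}=R\bigl(\pm\sigma,0,\sqrt{1-\sigma^2}\bigr),\quad
\bx_1=(0,1,0),\quad \bx_2=\tilde x\,\bx_1 .
\]
It remains to solve \eqref{eq:balance}, which we do first for zero beacon
offset.

\begin{proposition}
\label{prop:zero}
Assume (A1)--(A3), with $\mu>0$, $\lambda\in(0,1)$ and $a_0=0$. The system
\eqref{eq:loop} has a circling equilibrium if and only if $a<0$. In that case
the equilibria are exactly the states satisfying \eqref{eq:symmetric} and
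\[
\tilde x=-1,\qquad \rho=\frac{-2\lambda}{(1-\lambda)\mu a}.
\]
The common distance to the beacon can be any $R\geq\rho/2$.
\end{proposition}
\begin{proof}
For $B=0$, equations \eqref{eq:balance} say that $\tilde x=-1$ and
$A\rho=-2\lambda$. They have a solution $\rho>0$ precisely when $A<0$, and they
leave $\sigma\in(0,1]$ free.
\end{proof}

\medskip
A nonzero beacon offset fixes the distance to the beacon as well.

\begin{proposition}
\label{prop:nonzero}
Assume (A1)--(A3), with $\mu>0$, $\lambda\in(0,1)$ and $a_0\neq0$.

(a) If $(1-\lambda)a+\lambda a_0<0$, then \eqref{eq:loop} has a circling
equilibrium satisfying \eqref{eq:symmetric}, $\tilde x=-1$, and
\[
\rho_{1b}=\rho_{2b}=\frac{\rho}{2}
=\frac{-\lambda}{\mu\bigl((1-\lambda)a+\lambda a_0\bigr)} .
\]

(b) If $a_0<0<a$ and $(1-\lambda)a+\lambda a_0<0$, then \eqref{eq:loop} also
has a circling equilibrium satisfying \eqref{eq:symmetric}, $\tilde x=1$, and
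\[
\begin{aligned}
\rho_{1b}=\rho_{2b}
 &=\frac{\lambda a_0}{\mu\bigl((1-\lambda)^2a^2-\lambda^2a_0^2\bigr)},\\
\rho&=\frac{-2(1-\lambda)a}{\mu\bigl((1-\lambda)^2a^2-\lambda^2a_0^2\bigr)} .
\end{aligned}
\]

(c) Every circling equilibrium is of type (a) or (b). In particular, one exists
if and only if $(1-\lambda)a+\lambda a_0<0$.
\end{proposition}
\begin{proof}
For $\sigma=1$, equations \eqref{eq:balance} say that $\tilde x=-1$ and
$(A+B)\rho=-2\lambda$. This is solvable precisely when $A+B<0$, and gives (a).

For $\sigma<1$, the positions span a plane and both velocities are unit normals
to it, so $\tilde x=\pm1$. As $B\neq0$, \eqref{eq:balance-sum} excludes $-1$.
With $\tilde x=1$, equations \eqref{eq:balance} say that
\[
\sigma=-\frac{A}{B},\qquad R=\frac{-1}{B(1-\sigma^2)}=\frac{B}{A^2-B^2}.
\]
These values satisfy $0<\sigma<1$ and $R>0$ precisely when $0<A<-B$. Since
$\rho=2\sigma R$, this gives (b). The two cases are exhaustive, which proves
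(c).
\end{proof}

\medskip
The following remarks are not needed for the propositions.

\begin{remark}
These equilibria do generate circular motion. In each of them $\tilde x=\pm1$,
so $\br_i$ is the sum of the orthogonal vectors
$\bp_i=(\br_i+\tilde x\br_j)/2$ and $\bq_i=(\br_i-\tilde x\br_j)/2$. Their span
contains $\dot{\bx}_i$ by \eqref{eq:reduced}, and \eqref{eq:E2} gives
$\bp_i\cdot\dot{\bx}_i=-1$ and $\bq_i\cdot\dot{\bx}_i=0$. Thus $\bp_i\neq0$ and
$\dot{\bx}_i=-\bp_i/|\bp_i|^2$. The vector
$\bom=\bp_i\times\bx_i/|\bp_i|^2$ is the same for both agents, because
$(\bp_2,\bx_2)=\tilde x(\bp_1,\bx_1)$. Each $\bq_i$ is a multiple of $\bom$,
being perpendicular to $\bp_i$ and $\bx_i$. Hence
$\dot{\br}_i=\bom\times\br_i$ and $\dot{\bx}_i=\bom\times\bx_i$. Since
\eqref{eq:loop} is rotation invariant, the solution through this state is the
uniform rotation about the beacon with angular velocity $\bom$. For
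$\tilde x=-1$ the agents are antipodal on one circle of radius $\rho/2$. For
$\tilde x=1$ they move side by side on two parallel circles of radius
$R\sqrt{1-\sigma^2}=(B^2-A^2)^{-1/2}$.
\end{remark}

\begin{remark}
In scalar terms, \eqref{eq:e-component} is $\dot{\bar x}_1=\dot{\bar x}_2$,
whose case $c=0$ appears in \cite[eq.~(24)]{GD}, and \eqref{eq:s-component} is
$\dot{\tilde x}=0$. The factor $1-\tilde x$ in \eqref{eq:s-component} is
missing from the last line of \cite[eq.~(15)]{GD}, although it follows from
\cite[eq.~(13h)]{GD} and is present in \cite[eq.~(40)]{GD20}. (Numbers refer to
the arXiv versions.) The proof above shows that the propositions of \cite{GD}
are unaffected.
\end{remark}

\begin{remark}
The argument also covers two agents and one beacon under the bearing-only law
of \cite{GD20}, which omits the last line of \eqref{eq:loop}. Only $\kappa$ and
$k$ change, the latter to $A$, so the factor $\lambda$ on the right of
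\eqref{eq:balance-diff} becomes $1$. Equilibria for that law are the subject of
\cite[Sec.~5]{GD20}, and no novelty is claimed for the resulting list.
\end{remark}

\section{Conclusion}
\label{sec:end}

Under (A1)--(A3), the circling equilibria of beacon-referenced mutual pursuit
are the symmetric states \eqref{eq:symmetric} that solve the two equations
\eqref{eq:balance}. Both existence results of Galloway and Dey follow, together
with the completeness of their list. The argument uses the equality of the two
agents' parameters when their accelerations are added. Unequal parameters,
larger groups, and stability are not treated here.

\end{document}
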